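# A Short Regret Analysis of Distributed Online Conditional Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

The distributed online conditional gradient algorithm (D-OCG) of Zhang et al. (2017) achieves $O(T^{3/4})$ regret on a network without computing projections. Its analysis, however, takes seven lemmas and relies on the regret theorem for distributed dual averaging. We give a short, self-contained proof for the same algorithm and parameters. One induction shows that every learner stays close to one common point, and a telescoping sum bounds the regret of that point. The published bound omits a factor of $n$, the number of nodes, and is false as printed. We prove the corrected bound with smaller constants, and show by an example that the correction is necessary.

## 1. Introduction

The conditional gradient method (Frank & Wolfe, 1956) handles constraints through linear optimization alone. Its online version has regret $O(T^{3/4})$ (Hazan & Kale, 2012; Hazan, 2016). Zhang et al. (2017) carried this rate over to networks by combining the method with the communication rule of distributed dual averaging (Duchi et al., 2012; Hosseini et al., 2013). Later variants use fewer communication rounds (Wan et al., 2022) or depend more mildly on the network (Wan et al., 2024).

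The analysis of D-OCG itself has remained indirect. Zhang et al. (2017) compare each learner with the minimizer of its own surrogate objective. They derive an implicit recursion for the gap in objective value, solve it, and convert the gap into a distance. They then view the $n$ minimizers as a run of distributed dual averaging on shifted losses and invoke the regret theorem for that algorithm. Two separate network estimates are needed along the way. The framework of Wan et al. (2022) includes D-OCG, but refers back to the same recursion for this case. For a single learner and a different tuning, Weibel et al. (2026a; 2026b) replace the recursion by a potential function. It was designed by semidefinite programming, and its analysis ends in a sum-of-squares verification.

In this paper, we compare all learners directly with one point: the regularized leader for the network-averaged gradients, *including those of the current round*. Disagreement between nodes then appears only as a small error in the linear optimization step, and that step absorbs it. The proof needs no objective-gap recursion, local minimizers, shifted losses, dual averaging theorem or designed potential, and it uses one network estimate.

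The individual ingredients have earlier sources. Combining the optimality conditions of the linear step and of the regularized leader is taken from Weibel et al. (2026a, proof of Lemma 3.2), the closest earlier argument. Our inequality (6) is a perturbed form of theirs, and its use resembles the approachability argument of Blackwell (1956). The mixing estimate and the idea of a centralized reference sequence follow Duchi et al. (2012). The telescoping sum is the be-the-leader argument of Kalai & Vempala (2005). Our contribution is the direct comparison in Lemma 2, which makes these elementary steps sufficient.

The inequality printed in Theorem 1 of Zhang et al. (2017) cannot be proved literally, since it fails on every network with at least 25 nodes (Section 4). We prove it with the missing factor $n$ restored, for all $n$ and $T$. We also show that the printed bound does hold for large $T$ if the learning rate is increased.

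## 2. Preliminaries

This section fixes the setting and recalls two facts about Euclidean projection.

### 2.1. Distributed Online Convex Optimization

Learners $V=\{1,\dots,n\}$ occupy the nodes of an undirected graph and share a compact convex set $\mathcal K\subset\mathbb R^m$ of Euclidean diameter at most $D$. In round $t=1,\dots,T$, learner $i$ plays $x_i(t)\in\mathcal K$ and then receives a convex loss $f_{t,i}:\mathcal K\to\mathbb R$. As in Zhang et al. (2017), the losses are $L$-Lipschitz and the subgradients used have norm at most $L$. The regret of learner $i$ against $x\in\mathcal K$ is

$$R_T(x_i,x)=\sum_{j=1}^n\sum_{t=1}^T\big(f_{t,j}(x_i(t))-f_{t,j}(x)\big).$$

Communication uses a symmetric doubly stochastic matrix $P$, with $P_{ij}=0$ for distinct nonadjacent nodes. Let $\lambda=\sigma_2(P)<1$ be the second largest of the absolute values of its eigenvalues, with $\lambda=0$ if $n=1$. Thus $\|Pu\|\le\lambda\|u\|$ whenever $u\perp\mathbf 1$. (Zhang et al. call $\sigma_2(P)$ the second largest eigenvalue. The mixing inequality they use requires this absolute-value reading.) The network enters only through the constant

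$$C=\frac{\sqrt n+1+(\sqrt n-1)\lambda}{1-\lambda}=1+\frac{1+\lambda}{1-\lambda}\sqrt n .$$

### 2.2. Euclidean Projection

Let $\Pi(y)$ be the point of $\mathcal K$ nearest to $y$. Its first-order optimality condition is

$$\langle \Pi(y)-y,\;u-\Pi(y)\rangle\ge 0\qquad\text{for all }u\in\mathcal K.\tag{1}$$

Adding two instances of (1) gives $\|\Pi(y)-\Pi(y')\|^2\le\langle y-y',\Pi(y)-\Pi(y')\rangle$, and hence

$$\|\Pi(y)-\Pi(y')\|\le\|y-y'\|.\tag{2}$$

Projections occur only in the analysis.

## 3. Distributed Online Conditional Gradient

We restate the algorithm and then prove its regret bound.

### 3.1. Algorithm

**Algorithm 1** D-OCG (Zhang et al., 2017)

**Input:** $\mathcal K$, horizon $T$, learning rate $\eta>0$, step sizes $\sigma_t=1/\sqrt t$.

**Initialize:** any $x_i(1)\in\mathcal K$, and $z_i(1)=0$, for each $i\in V$.

**For** $t=1,\dots,T$, each learner $i$ plays $x_i(t)$, obtains $g_i(t)\in\partial f_{t,i}(x_i(t))$, and computes

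$$\begin{aligned}
v_i(t)&\in\arg\min_{v\in\mathcal K}\big\langle \eta z_i(t)+2\big(x_i(t)-x_1(1)\big),\,v\big\rangle,\\
x_i(t+1)&=(1-\sigma_t)\,x_i(t)+\sigma_t\,v_i(t),\\
z_i(t+1)&=\sum_{j=1}^nP_{ij}\,z_j(t)+g_i(t).
\end{aligned}$$

### 3.2. Analysis

**Theorem 1.** *Suppose that*

$$0<\eta\le\frac DL\min\Big\{\frac1{2T^{3/4}},\ \frac2{C\sqrt T}\Big\}.\tag{3}$$

*Then, for every $i\in V$ and $x\in\mathcal K$, D-OCG satisfies*

$$R_T(x_i,x)\le 6nLDT^{3/4}+\frac{nD^2}{\eta}.$$

*In particular, the learning rate $\eta_0=D/(2CLT^{3/4})$ of Zhang et al. (2017) satisfies (3) for every $T\ge1$ and gives*

$$R_T(x_i,x)\le(6+2C)\,nLDT^{3/4}.\tag{4}$$

**Remark.** (i) In our notation, the bound printed by Zhang et al. (2017) for $\eta=\eta_0$ is

$$B=8nLDT^{3/4}+\frac{6\sqrt n+1-\lambda}{4(1-\lambda)C}\,LDT^{1/4}+2CLDT^{3/4}.\tag{5}$$

The last two terms come from their Lemma 7. That estimate is scaled for losses averaged over the nodes, but is applied to their sum, so both terms need a factor $n$. Inequality (4) implies the corrected statement, lowers $8$ to $6$, and removes the middle term. It also gives $R_T/n\le B$, which is the printed bound for the averaged regret.

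(ii) If $T\ge(C/4)^4$, then $\eta=D/(2LT^{3/4})$ satisfies (3), and Theorem 1 gives $R_T\le 8nLDT^{3/4}\le B$. With this learning rate, the printed bound holds for the summed regret, even without its two network terms. Wan et al. (2024) obtained the order $nT^{3/4}$ with a different algorithm, based on blocking and accelerated gossip.

We first normalize. Replace each point $x$ by $(x-x_1(1))/D$, divide the losses by $LD$, and replace $\eta$ by $\eta L/D$. This divides the subgradients by $L$ and the direction in the linear step by $D$, so it maps runs of D-OCG to runs of D-OCG. We may therefore assume

$$L=D=1,\qquad x_1(1)=0\in\mathcal K.$$

Define

$$\bar g(t)=\frac1n\sum_{j=1}^n g_j(t),\qquad w(t)=\sum_{r=1}^t\bar g(r),\qquad p(t)=\Pi\Big(-\frac\eta2\,w(t)\Big),$$

with $w(0)=p(0)=0$. The point $p(t)$ is the common reference for all learners. We begin with the standard fact that each dual variable is close to $w(t)$.

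**Lemma 1.** *For all $i\in V$ and $1\le t\le T$, we have $\|z_i(t)-w(t)\|\le C$.*

*Proof.* Unrolling the update of $z_i$ gives

$$z_i(t)-w(t)=\sum_{r=1}^{t-1}\sum_{j=1}^n\Big((P^{t-1-r})_{ij}-\frac1n\Big)g_j(r)-\bar g(t).$$

The vector with entries $(P^k)_{ij}-1/n$, $j\in V$, is $P^k(e_i-\mathbf 1/n)$. Since $e_i-\mathbf 1/n$ is orthogonal to $\mathbf 1$ and has norm at most $1$, this vector has Euclidean norm at most $\lambda^k$, and so $\ell_1$ norm at most $\sqrt n\,\lambda^k$. Therefore $\|z_i(t)-w(t)\|\le\sqrt n/(1-\lambda)+1\le C$. □

The next lemma is the main step.

**Lemma 2.** *Under (3), for all $i\in V$ and $1\le t\le T$,*

$$\|x_i(t)-p(t)\|\le\tfrac32\,t^{-1/4}.$$

*Proof.* For $t\le3$, the right side exceeds the diameter of $\mathcal K$. Assume the claim for some $3\le t<T$, and write $x=x_i(t)$, $v=v_i(t)$, $p=p(t)$ and $s=t^{-1/2}$. The choice of $v$ and condition (1) give

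$$\langle\eta z_i(t)+2x,\;v-p\rangle\le0\le\langle\eta w(t)+2p,\;v-p\rangle.$$

Subtracting, and then using Lemma 1, $\|v-p\|\le1$ and (3), we get

$$\langle x-p,\;v-p\rangle\le\frac\eta2\langle w(t)-z_i(t),\;v-p\rangle\le\frac{\eta C}2\le s.\tag{6}$$

Now $x_i(t+1)-p=(1-s)(x-p)+s(v-p)$, and $\|x-p\|^2\le\frac94s$ by the induction hypothesis. Expanding the square yields

$$\|x_i(t+1)-p\|^2\le\tfrac94s(1-s)^2+2s^2(1-s)+s^2=s\Big(\frac{3-s}2\Big)^2.$$

Hence $\|x_i(t+1)-p\|\le\frac32t^{-1/4}-\frac12t^{-3/4}$. By (2) and (3), the reference point moves by $\|p(t+1)-p\|\le\eta/2\le\frac14t^{-3/4}$. Thus

$$\|x_i(t+1)-p(t+1)\|\le\tfrac32t^{-1/4}-\tfrac14t^{-3/4}\le\tfrac32\big(t^{-1/4}-\tfrac14t^{-5/4}\big)\le\tfrac32(t+1)^{-1/4}.$$

The second inequality uses $\sqrt t\ge3/2$, and the third uses the convexity of $t\mapsto t^{-1/4}$. □

The theorem now follows by summation.

*Proof of Theorem 1.* The Lipschitz property, convexity at $x_j(t)$, and Lemma 2 give

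$$\begin{aligned}
f_{t,j}(x_i(t))-f_{t,j}(x)&\le\|x_i(t)-x_j(t)\|+\langle g_j(t),\,x_j(t)-x\rangle\\
&\le\|x_i(t)-p(t)\|+2\|x_j(t)-p(t)\|+\langle g_j(t),\,p(t)-x\rangle\\
&\le\tfrac92t^{-1/4}+\langle g_j(t),\,p(t)-x\rangle.
\end{aligned}$$

Summing over $j$ and $t$, and using $\sum_{t\le T}t^{-1/4}\le\frac43T^{3/4}$, we obtain

$$R_T(x_i,x)\le6nT^{3/4}+n\sum_{t=1}^T\langle\bar g(t),\,p(t)-x\rangle.\tag{7}$$

Completing the square shows that $p(t)$ minimizes $F_t(u)=\eta\langle w(t),u\rangle+\|u\|^2$ over $\mathcal K$. Consequently,

$$\eta\langle\bar g(t),p(t)\rangle=F_t(p(t))-F_{t-1}(p(t))\le F_t(p(t))-F_{t-1}(p(t-1)).$$

Since $F_0(p(0))=0$, these inequalities telescope to

$$\eta\sum_{t=1}^T\langle\bar g(t),p(t)\rangle\le F_T(p(T))\le F_T(x)\le\eta\sum_{t=1}^T\langle\bar g(t),x\rangle+1.$$

So the sum in (7) is at most $1/\eta$. Undoing the normalization proves the theorem. □

## 4. A Matching Example

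This section is not needed for Theorem 1. It shows that the term $2CnLDT^{3/4}$ in (4) is attained, up to an additive $O(nLDT^{3/4})$, on every network.

### 4.1. Setup

Fix any $n$ and $P$ as in Section 2.1. Let $\mathcal K=[0,D]$, start every learner at $0$, and set $f_{t,j}(x)=-Lx$ for all $t$ and $j$. Run D-OCG with $\eta=\eta_0$ and compare with the point $x=D$.

### 4.2. Results

**Proposition 1.** *If $T\ge(4C)^4$, then every learner $i$ in this example has*

$$R_T(x_i,D)\ge(2C-3)\,nLDT^{3/4}.$$

*If also $n\ge25$, this exceeds the printed bound $B$ in (5).*

*Proof.* Normalize to $L=D=1$, and put $N=2/\eta_0=4CT^{3/4}\le T$. Then $w(t)=-t$ and $p(t)=\min\{1,t/N\}$, so

$$\sum_{t=1}^T(1-p(t))\ge\int_1^N\Big(1-\frac uN\Big)\,du\ge\frac N2-1.$$

Lemma 2 gives $\sum_{t\le T}|x_i(t)-p(t)|\le2T^{3/4}$. Therefore

$$R_T(x_i,1)=n\sum_{t=1}^T(1-x_i(t))\ge n\big(2CT^{3/4}-1-2T^{3/4}\big)\ge(2C-3)\,nT^{3/4}.$$

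Since $(1-\lambda)C\ge\sqrt n+1-\lambda$, the fraction in (5) is at most $3/2$. Hence $B\le(8n+2C+\frac32)T^{3/4}$. For $n\ge25$ we have $C\ge6$, and

$$(2C-3)n-\big(8n+2C+\tfrac32\big)=2C(n-1)-11n-\tfrac32\ge n-\tfrac{27}2>0.\qquad\square$$

For instance, take the complete graph on 25 nodes with $P_{ij}=1/25$, so that $\lambda=0$ and $C=6$. For every $T\ge24^4$, the regret is at least $225\,LDT^{3/4}$, whereas $B<214\,LDT^{3/4}$.

## 5. Conclusion

The regret bound for D-OCG follows from one estimate: in round $t$, every learner lies within $\frac32Dt^{-1/4}$ of the same regularized leader. With the original parameters, the regret is at most $(2C+6)\,nLDT^{3/4}$ for all $T$. For $T\ge(4C)^4$, it can be at least $(2C-3)\,nLDT^{3/4}$. A larger learning rate reduces the bound to $8nLDT^{3/4}$ once $T\ge(C/4)^4$.
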